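# On the Set Covering Polytope: Lifting the Facets with Coefficients in {0,1,…,k}

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Ng showed that the minimal inequalities of the set covering polytope with right-hand side 2 and coefficients in {0,1,2} arise, after deleting rows, by sequential lifting from three variables. We extend this theorem to every right-hand side $k\ge2$, still allowing rows to be deleted. Every minimal inequality with coefficients in $\{0,1,k\}$ arises from one with at most $8k^6$ nonzero coefficients by lifting at most $\max\{1,\,k-1-\lfloor\sqrt{2k}+\frac12\rfloor\}$ variables at a time. No smaller number suffices if the starting inequality must have size bounded in terms of $k$. For coefficients in $\{0,1,\dots,k\}$, the best possible number is $k-\sqrt{3k/2}+O(1)$. We also determine for which $k$ one variable at a time is enough.

## 1. Introduction

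The set covering problem associated with an $m\times n$ 0-1 matrix $A$ is

$$\text{(SC)}\qquad \min\{cx\mid Ax\ge1,\ x\in\{0,1\}^n\},$$

and cutting planes for it are valid inequalities for the polytope

$$P_I(A):=\operatorname{conv}\{x\in\{0,1\}^n\mid Ax\ge1\}.$$

A standard source of such inequalities is lifting [3, 10, 14]. One starts from an inequality in a few variables, the *seed*, and brings in the other variables either singly (sequential lifting) or in groups (simultaneous lifting).

Balas and Ng [1] characterized the facets $\alpha x\ge2$ with coefficients in $\{0,1,2\}$. In [2, Theorem 4.5] they showed that seeds with three nonzero coefficients yield the minimal inequalities of this form by sequential lifting, provided rows of $A$ may be deleted first. Sánchez-García, Sobrón and Vitoriano [11] extended the characterization of [1] to right-hand side 3. We recall that lifting in that case is studied in working papers of Saxena [13]. We have not been able to consult them, and claim no priority for positive results with right-hand side 3.

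For larger right-hand sides, Cornuéjols and Sassano [7] characterize the facets with 0-1 coefficients. Sassano [12] and Nobili and Sassano [9] give lifting procedures, some of them non-sequential, and Lamothe, Contardo and Gruson [8] study facets through tilting. Bienstock and Zuckerberg [5] give, for fixed $k$, a polynomial-size extended formulation that implies all valid inequalities with nonnegative integer coefficients and right-hand side $k$. We know of no earlier result that says, for $k\ge4$, whether sequential lifting from seeds of bounded size reaches these inequalities, or what must replace it.

Here we answer both questions. Call the largest number of variables brought in at one step the *width* of a lifting. As in [2], rows may be deleted, and every inequality along the way must be minimal. Width $k$ is trivially enough. We ask for the least width that reaches all minimal inequalities $\alpha x\ge k$ from seeds whose number of nonzero coefficients is bounded in terms of $k$.

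For coefficients in $\{0,1,k\}$, a class that contains the class of [2] and all inequalities with 0-1 coefficients, the least width is exactly

$$\max\{1,\ k-1-\lfloor\sqrt{2k}+\tfrac12\rfloor\}.$$

For arbitrary nonnegative integer coefficients it differs from $k-\sqrt{3k/2}$ by less than 3. Sequential lifting from bounded seeds reaches all minimal inequalities with coefficients in $\{0,1,k\}$ if and only if $k\le5$. It reaches all facets with coefficients in $\{0,\dots,k\}$ of full-dimensional set covering polytopes if and only if $k\le3$.

We first translate lifting into a closure operation on columns (Section 2). We then construct small seeds for every $k$ (Section 3), and facets that have no small seed when the width is reduced (Section 4). The two bounds are combined in the main theorem (Section 5).

## 2. Liftings and Critical Row Sets

Let $M$ and $N$ index the rows and columns of $A$, and put $R_i:=\{j\mid a_{ij}=1\}$. The submatrix with rows $S$ and columns $U$ is $A_S^U$. A set of columns *misses* row $i$ if it is disjoint from $R_i$, and is a *cover* if it misses no row. We assume $P_I(A)\ne\emptyset$.

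Throughout, $k\ge2$ is an integer, $\alpha\in\mathbb Z_+^n$, and $\alpha x\ge k$ is valid for $P_I(A)$. Put $J_t:=\{j\mid\alpha_j=t\}$. The columns in $J_1$ are the *unit* columns. The *weight* of $C\subseteq N$ is $\alpha(C):=\sum_{j\in C}\alpha_j$, and a cover of weight $k$ is *tight*.

The inequality is *minimal* if no coefficient can be decreased without destroying validity. Equivalently, every column lies in a tight cover. A minimal inequality therefore has its coefficients in $\{0,\dots,k\}$. If $P_I(A)$ is full dimensional and $\alpha x\ge k$ defines a facet, then it is minimal, since otherwise the facet would lie in a hyperplane $x_j=0$.

Let $b\ge1$. A *lifting of width $b$* of $\alpha x\ge k$ consists of a set $S\subseteq M$ and a chain

$$J_0\subseteq U_0\subset U_1\subset\dots\subset U_q=N,\qquad |U_t\setminus U_{t-1}|\le b,$$

such that, for every $t$, the polytope $P_I(A_S^{U_t})$ is nonempty and $\sum_{j\in U_t}\alpha_jx_j\ge k$ is a minimal valid inequality for it. The inequality for $t=0$ is the *seed*, and $|U_0\setminus J_0|$ is its *size*.

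If the block $B=U_t\setminus U_{t-1}$ is contained in a tight cover of $A_S^{U_t}$, then

$$\alpha(B)=k-\min\{\alpha(C)\mid C\subseteq U_{t-1},\ C\cup B\text{ is a cover of }A_S\}.\tag{2.1}$$

This always holds when $|B|=1$, and (2.1) is then the usual sequential lifting coefficient. Thus width 1 means sequential lifting, and for $k=2$ formula (2.1) is the closed form rule of [2, Theorem 3.1].

When constructing liftings we may assume $J_0=\emptyset$. Indeed, delete the columns in $J_0$ and all rows that they cover. The inequality stays minimal. A lifting for the smaller matrix becomes one for $A$, with the same width and seed size, when the deleted rows are added to $S$ and $J_0$ is added to each $U_t$.

Fix $b$ and a row set $S$ such that the inequality is valid for $P_I(A_S)$. Call $U\subseteq N$ *closed* if it contains every tight cover $D$ of $A_S$ with $|D\setminus U|\le b$. Intersections of closed sets are closed, so each $Z\subseteq N$ has a smallest closed superset $\operatorname{cl}(Z)$. For $b=1$ this is bootstrap percolation, in the sense of [4], on the hypergraph of tight covers.

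***Lemma 2.1.*** *Let $J_0=\emptyset$.*

*(i) If $Z$ is a nonempty union of tight covers of $A_S$ and $\operatorname{cl}(Z)=N$, then there is a lifting of width $b$ with row set $S$ and $U_0=Z$, all of whose blocks satisfy (2.1).*

*(ii) Every lifting of width $b$ with row set $S$ satisfies $\operatorname{cl}(U_0)=N$.*

*Proof.* (i) If $Z\subseteq U_{t-1}\ne N$, then $U_{t-1}$ is not closed. Hence some tight cover $D$ has $1\le|D\setminus U_{t-1}|\le b$, and we put $U_t:=U_{t-1}\cup D$. Each $U_t$ is a union of tight covers, so its inequality is minimal.

(ii) Each column of $U_t$ lies in a tight cover $D\subseteq U_t$, and $|D\setminus U_{t-1}|\le b$. Hence $U_t\subseteq\operatorname{cl}(U_{t-1})$. ‖

For coefficients in $\{0,1,k\}$, all variables of a block in (i) have the same coefficient, so (2.1) determines it.

Now let $\alpha x\ge k$ be minimal, with $J_0=\emptyset$. Following [1, 2], we choose an inclusionwise minimal set $T\subseteq M$ for which the inequality remains valid, and call it a *critical row set*. Tight covers of $A$ are tight covers of $A_T$, so the inequality is minimal for $P_I(A_T)$.

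For each $i\in T$, fix a set $C_i$ of weight at most $k-1$ that misses no row of $T\setminus\{i\}$. It necessarily misses row $i$. The pairs $(R_i,C_i)$ are the set pairs familiar from critical hypergraphs [6]. Whenever $T$ is in use, covers and closures refer to $A_T$.

***Lemma 2.2.*** *(i) If $j\in R_i$ is a unit column, where $i\in T$, then $C_i\cup\{j\}$ is a tight cover and $\alpha(C_i)=k-1$.*

*(ii) A closed set containing $C_i$ contains all unit columns of $R_i$.*

*(iii) Every column belongs to $R_i$ for some $i\in T$.*

*Proof.* The set $C_i\cup\{j\}$ is a cover of weight at most $k$. This gives (i), and (ii) follows because $b\ge1$. For (iii), remove the column from a tight cover containing it. What remains has weight less than $k$, so it misses a row, and the removed column covers that row. ‖

For facets with right-hand side 3, three variables still suffice.

***Theorem 2.3.*** *Let $P_I(A)$ be full dimensional, and let $\alpha x\ge3$ define a facet, with $J_1\cup J_2\ne\emptyset$. Then it has a sequential lifting from a seed $x_{j_1}+x_{j_2}+x_{j_3}\ge3$.*

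*Proof.* Some tight cover contains three unit columns. Otherwise every tight cover would satisfy $\sum_{j\in J_1}x_j=\sum_{j\in J_2}x_j$, a nontrivial equation that is not a multiple of $\alpha x=3$.

Reduce to $J_0=\emptyset$, take a critical row set $T$, and let $b=1$. Every row of $T$ contains a unit column. Hence each $C_i$ is either one column of weight 2 or a pair of unit columns.

If some $C_y$ is a pair, let $D_0$ be $C_y$ together with a unit column of $R_y$. Otherwise let $D_0$ be any tight cover consisting of three unit columns. Put $U:=\operatorname{cl}(D_0)$.

For $i\in T$, choose $j\in D_0\cap R_i$, so that $C_i\cup\{j\}$ is tight. If $|C_i|=1$, this gives $C_i\subseteq U$. If $C_i$ is a pair and $i\ne y$, then one of its columns lies in $R_y$, hence in $U$ by Lemma 2.2(ii), and again $C_i\subseteq U$. Also $C_y\subseteq D_0$ if $y$ is defined.

By Lemma 2.2(ii) and (iii), $U$ contains all unit columns. Every other column lies in a tight cover whose remaining columns, if any, are unit columns. Hence $U=N$, and Lemma 2.1(i) applies. ‖

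The next two examples show that the theorem extends neither to all minimal inequalities with $k=3$ nor to facets with $k=4$.

*Example 2.1.* For $s\ge4$, take the rows $v_t+\sum_{t'\ne t}u_{t'}\ge1$, $t=1,\dots,s$. The inequality $2\sum u_t+\sum v_t\ge3$ is valid, and its tight covers are the pairs $\{u_t,v_t\}$. So it is minimal. No row can be deleted, since $u_t$ covers all rows but row $t$. For $b=1$ the complement of each pair is closed. By Lemma 2.1(ii), every sequential lifting has a seed of size at least $s$. ‖

*Example 2.2.* For $s\ge3$, take the rows

$$\sum_{t'\ne t}u_{t'}+\sum_{a'\ne a}v_{ta'}\ge1\qquad(t=1,\dots,s;\ a=1,2,3),$$

where $a'$ ranges over $\{1,2,3\}$. The inequality $2\sum u_t+\sum v_{ta}\ge4$ is valid. Its tight covers are the sets $\{u_t,u_{t'}\}$ and $\{u_t,v_{ta},v_{ta'}\}$.

If these all satisfy $\gamma x=\gamma_0$, then $\gamma$ equals $\gamma_0/2$ on each $u_t$ and $\gamma_0/4$ on each $v_{ta}$. The polytope is full dimensional, so the inequality defines a facet.

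Row $(t,a)$ cannot be deleted, since it is the only row missed by $\{u_t,v_{ta}\}$. A tight cover contains either none or two of $v_{t1},v_{t2},v_{t3}$, so the complement of this triple is closed for $b=1$. Again every sequential lifting has a seed of size at least $s$. ‖

## 3. Lifting from Seeds of Bounded Size

Let $h_k$ be the largest integer $h$ with $h(h-1)/2\le k-1$. Equivalently,

$$h_k=\lfloor\sqrt{2k}+\tfrac12\rfloor .$$

***Theorem 3.1.*** *Every minimal inequality $\alpha x\ge k$ with coefficients in $\{0,1,k\}$ has a lifting of width*

$$b=\max\{1,\ k-1-h_k\}$$

*from a seed of size at most $8k^6$. For $k=2,3,4,5$ the lifting is sequential, and the seed can be chosen of size at most $2,3,7,17$, respectively.*

For $k=2$ this is the theorem of Balas and Ng, with the lifting started one variable earlier. An example shows how the sets $C_i$ supply a seed.

*Example 3.1.* Let the rows be the edges of the cycle $1,2,\dots,7$, and consider $x_1+\dots+x_7\ge4$. For the row $y=\{7,1\}$ we have $C_y=\{2,4,6\}$. Start from the tight cover $C_y\cup\{1\}$. The tight covers $\{2,4,6,7\}$, $\{2,4,5,7\}$ and $\{2,3,5,7\}$ then bring in $x_7,x_5,x_3$, one at a time. ‖

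To prepare the proof, assume $J_0=\emptyset$ and fix a critical row set $T$. A column of weight $k$ is a tight cover by itself and belongs to every closed set. If there are no unit columns, any single column therefore serves as a seed. Otherwise some tight cover consists of unit columns, so every row contains a unit column, and every $C_i$ consists of $k-1$ unit columns.

Put $h:=k-1-b$. Then $h=k-2$ for $k\le4$, and $h=h_k\le k-2$ for $k\ge5$. Fix $y_0\in T$, and let $D_0$ be $C_{y_0}$ together with a unit column of $R_{y_0}$. For $Y\subseteq T$ define

$$Z(Y):=\operatorname{cl}\Big(D_0\cup\bigcup_{y\in Y}C_y\Big).$$

We say that $Y$ *generates* row $i$ if $C_i\subseteq Z(Y)$. Since $C_i$ and a column of $D_0\cap R_i$ form a tight cover,

$$|C_i\cap Z(Y)|\ge h\quad\text{implies that $Y$ generates $i$.}\tag{3.1}$$

Moreover, each $C_i$ with $i\neq y_0$ meets $R_{y_0}$. By Lemma 2.2(ii),

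$$C_i\cap Z(\emptyset)\ne\emptyset\quad\text{for all }i\in T.\tag{3.2}$$

The following exchange property is the main step.

***Lemma 3.2.*** *Let $h\ge2$. There is an integer $r\le8k^5$ such that any $r$ rows of $T$ are generated by a set of fewer than $r$ rows. One can take $r=2$ if $h=2$, and $r=4$ if $h=3$.*

*Proof.* We build $Y$ starting from $Y=\emptyset$. For each of the given rows $i$ we keep a set $X_i\subseteq C_i\cap Z(Y)$ of *marked* columns, and call $|X_i|$ the *level* of $i$. By (3.2), all rows can start at level 1. A row is *finished* at level $h$, and is then generated by (3.1). A *step at level $w$* raises one row from level $w$ to level $w+1$. We use two operations.

*(a) Suppose the marked sets of some unfinished rows have a union that is not a cover. Then each of these rows can be raised one level by adding a single row to $Y$. This applies, in particular, if their levels sum to at most $k-1$.*

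Add to $Y$ a row $y$ missed by the union. For each row $i\ne y$ concerned, $C_i$ has a column in $R_y$. That column is unmarked, and lies in $Z(Y)$ by Lemma 2.2(ii), so we mark it. If $i=y$, then $C_i\subseteq Z(Y)$, and we mark any further column of $C_i$.

*(b) Let $h\ge3$. Given $2k-3$ rows at level 1, we can raise one of them to level 3 and the others to level 2 by adding at most two rows to $Y$.*

Split them into one row $i$, with $X_i=\{j\}$, and two groups $G_1,G_2$ of $k-2$ rows each. Let $X$ be the union of the marked sets in $G_2$.

Suppose first that $X\cup\{j,j'\}$ is a cover for some $j'\in C_i\setminus\{j\}$. It has weight at most $k$, so it is tight. Thus $j'\in Z(Y)$ already, and we mark it at no cost. Apply (a) to $k-1$ rows of $G_1\cup G_2$. Then apply (a) to the other $k-3$ rows together with $i$.

If there is no such $j'$, apply (a) to $G_1\cup\{i\}$. Whichever column of $C_i$ gets marked, $X\cup X_i$ is not a cover. So (a) applies to $G_2\cup\{i\}$. This proves (b).

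If $h=2$, then $k=4$, and one use of (a) finishes two rows. If $h=3$, then $k\ge5$. One use of (a) raises four rows to level 2, and two more uses finish them in pairs.

Now let $h\ge4$, and put $c:=h(h-1)/2\le k-1$. Let $\varepsilon_1,\dots,\varepsilon_{h-1}$ be the unit vectors of $\mathbb Z^{h-1}$, and let $\mathbf 1$ be their sum. Give operation (a) *cost* 1 and operation (b) cost 2. If an operation of cost $\rho$ makes $v_w$ steps at level $w$ for each $w$, call $v-\rho\mathbf1$ its *surplus*. Costs and surpluses add over lists of operations.

Every integer vector $v\ge0$ with $\sum wv_w\le k-1$ describes an operation (a), provided enough rows stand at the levels concerned. Hence each of

$$\varepsilon_w-\varepsilon_{w-1}-\varepsilon_1\ \ (3\le w\le h-1),\qquad 2\varepsilon_2-\varepsilon_1-\varepsilon_3,\qquad 2\varepsilon_1-\varepsilon_2\tag{3.3}$$

is the surplus of one operation. Indeed, adding $\mathbf1$ to any of them gives a vector $v\ge0$ with $\sum wv_w=c$.

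The first vector for $w=3$ and the second vector add up to $\varepsilon_2-2\varepsilon_1$. By induction, $\varepsilon_w-w\varepsilon_1$ is a surplus of cost $w$ for $2\le w\le h-1$. Summing over $w$, we find that

$$\mathbf1-c\,\varepsilon_1\ \text{ is a surplus of cost }c-1.\tag{3.4}$$

Next, $\varepsilon_1$ is a surplus of cost at most $2c+1$. If $c\le k-2$, a single operation (a) achieves it. If $c=k-1$, operation (b) has surplus $(2c-1)\varepsilon_1+\varepsilon_2-2\cdot\mathbf1$. Adding two copies of (3.4) and the last vector of (3.3) gives $\varepsilon_1$, at cost $2c+1$.

Combining (3.4) with $c$ copies of this list, we obtain a list with surplus $\mathbf1$. Call it a *round*, and write its cost as $p-1$. Then $p\le 2c(c+1)\le2k^2$.

A round makes exactly $p$ steps at each of the levels $1,\dots,h-1$. It can be carried out whenever at least $p$ rows stand at each of these levels, by assigning distinct rows to distinct operations. It reduces the number of rows at level 1 by $p$, finishes $p$ rows, and leaves the numbers at the intermediate levels unchanged.

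Put $G:=(h-2)^2p+1$ and $r:=(h-2+G)p$. Using single steps, bring $p$ rows to each of the levels $2,\dots,h-1$. Carry out $G$ rounds, which empties level 1. Then finish the remaining rows by single steps. There are $(h-2)(h-1)p$ single steps in all, so

$$|Y|\le(h-2)(h-1)p+G(p-1)=r-1.$$

Finally, $r\le(h-1)^2p^2\le2k\cdot4k^4$. ‖

*Proof of Theorem 3.1.* Let $Y$ be a smallest set that generates every row of $T$. Such a set exists, since $T$ generates all its rows.

If $k\le3$, then $h\le1$, and $Y=\emptyset$ by (3.1) and (3.2). If $k\ge4$, then $|Y|<r$. Otherwise we could replace $r$ members of $Y$ by fewer rows that generate them, and $Z(Y)$ would not shrink.

By Lemma 2.2(ii) and (iii), $Z(Y)=N$. The set $D_0\cup\bigcup_{y\in Y}C_y$ is a union of tight covers, because $D_0$ meets each $R_y$. It has at most $k+(k-1)|Y|$ elements. This is at most $8k^6$, and at most $2,3,7,17$ for $k=2,3,4,5$. Lemma 2.1(i) completes the proof. ‖

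We turn to arbitrary coefficients. For integers $0\le e<h$, put

$$f(h,e):=\sum_{w=2e}^{e+h-1}w=\frac{(4h-1)^2-(2h+1-6e)^2}{24}\le\frac{h(2h-1)}3.\tag{3.5}$$

The inequality holds because $2h+1-6e$ is odd.

***Theorem 3.3.*** *Let $h\ge2$ be an integer with $2h^2+5h\le3k+5$. Every minimal inequality $\alpha x\ge k$ has a lifting of width $k-h$ from a seed of size at most $k(k-1)$.*

*Proof.* Assume $J_0=\emptyset$, fix a critical row set $T$, and let $b=k-h$. A *task* is a pair $(D,X)$, where $D$ is a tight cover and $X$ is a set of *marked* unit columns of $D$. Put

$$\sigma:=k-|D|=\sum_{j\in D}(\alpha_j-1),\qquad \lambda:=\sigma+|X|.$$

The task is *open* if $\lambda<h$. Its *price* is then $\max\{1,\sigma+\lambda\}$, which is at most $2h-2$. The non-unit columns of $D$ have total weight at most $2\sigma$. Hence the marked and non-unit columns together have weight at most the price.

The *debt* of an open task is the sum of the prices it would have at the values $\lambda,\lambda+1,\dots,h-1$. Other tasks have debt 0. An open task with $X=\emptyset$ has debt $f(h,\sigma)$ if $\sigma\ge1$, and debt $1+h(h-1)/2$ if $\sigma=0$. Since $h\ge2$, both are at most $h(2h-1)/3$.

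Start with one unmarked task for each tight cover. While the prices of the open tasks sum to at least $k$, do the following.

1. Select a maximal family of open tasks whose prices sum to at most $k-1$. Some open task is left out, so this sum is at least $k-2h+2$.
2. The marked and non-unit columns of the selected tasks have total weight at most $k-1$. Choose a row $y\in T$ that they miss.
3. Each selected cover has a column in $R_y$, which must be an unmarked unit column. Mark one such column in each selected task.
4. Create a new task $(C_y\cup\{j\},\emptyset)$, where $j$ is a unit column of $R_y$. Its cover is tight by Lemma 2.2(i).

Each iteration lowers the total debt by at least $k-2h+2-h(2h-1)/3$, which is positive by hypothesis. The total debt is a nonnegative integer, so the process stops. At most $k-1$ tasks are then open. Let $Z$ be the union of their covers, or any tight cover if no task is open. Then $|Z|\le k(k-1)$.

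We show that the cover of every task lies in $\operatorname{cl}(Z)$, by induction in reverse order of creation. For open tasks this is clear. Let $(D,X)$ be a task that is not open at the end. Each column of $X$ is a unit column of some $R_y$ for which a task containing $C_y$ was created later. By induction and Lemma 2.2(ii), $X\subseteq\operatorname{cl}(Z)$. Hence

$$|D\setminus\operatorname{cl}(Z)|\le|D|-|X|=k-\lambda\le k-h,$$

and so $D\subseteq\operatorname{cl}(Z)$.

Every column lies in a tight cover, so $\operatorname{cl}(Z)=N$. Now apply Lemma 2.1(i). ‖

## 4. Facets from Subspace Configurations

We now construct facets that require large width. The columns will be labelled by subspaces of a vector space, in such a way that a lifting of small width never leaves the span of the labels in its seed.

***Theorem 4.1.*** *Let $k\ge3$, $e\ge0$ and $g\ge1$ be integers with*

$$2e\le k-2,\qquad \sum_{w=2e}^{2e+g-1}w\ge k.\tag{4.1}$$

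*For every $d\ge1$ there are a matrix $A$, with $P_I(A)$ full dimensional, and a facet-defining inequality $\alpha x\ge k$ such that every lifting of width less than $k-e-g$ has a seed of size at least $d/k$. All coefficients are 1 or 2, and they are all 1 if $e=0$.*

We first describe the matrix. Let $F$ be a finite field with at least $k^2$ elements. Choose disjoint sets $\Lambda_0,\dots,\Lambda_{k-2}\subseteq F$ with $|\Lambda_w|=w$, and put

$$E_w:=\operatorname{span}\{(1,z,\dots,z^{k-1})\mid z\in\Lambda_w\}\subseteq F^k .$$

Then $\dim E_w=w$. By (4.1) and the Vandermonde determinant,

$$\text{any $g$ of the spaces }E_{2e},\dots,E_{k-2}\text{ together span }F^k.\tag{4.2}$$

Let $Q$ be a large integer. The rows are the pairs $i=(\varphi_i,\ell)$, where $\varphi_i:F^k\to F^d$ is linear and $1\le\ell\le Q$. Write $V_i$ for the image of $\varphi_i$. Put $e_i:=e$ if $\varphi_i\ne0$, and $e_i:=0$ if $\varphi_i=0$. Row $i$ *owns* the following columns:

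- unit columns $(i,w)$ for $2e_i\le w\le k-2$, where $(i,w)$ has the *label* $\varphi_i(E_w)$;
- if $e_i>0$, a further $e_i+1$ *heavy* columns, each with coefficient 2.

Each row has zeros in the columns it owns. For each ordered pair of distinct rows $(y,i)$, the entries of row $y$ in the columns owned by $i$ follow one of these patterns:

- a single 1, in a unit column whose label is contained in $V_y$;
- exactly two 1's, both in heavy columns.

At least one pattern is available, since $i$ owns either heavy columns or the column $(i,0)$ with label $\{0\}$. At most $k^2$ patterns are available. We choose the patterns uniformly and independently at random.

A *core* of $i$ consists of all unit columns owned by $i$ and any $e_i$ of its heavy columns. It has weight $k-1$ and misses exactly one row, namely $i$.

***Lemma 4.2.*** *If $Q$ is large enough, the patterns can be chosen so that*

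*(i) every set of weight at most $k$ that contains no core misses a row;*

*(ii) any two rows have a 1 in a common unit column.*

*Proof.* Let $L$ be a set as in (i), and let $I$ be the set of owners of its columns, so $|I|\le k$. For each $i\in I$ we designate a pattern that avoids $L$.

If $L$ contains fewer than $e_i$ heavy columns of $i$, designate two heavy columns of $i$ outside $L$. Otherwise $L$ omits a unit column of $i$, since it contains no core. Designate the omitted column $(i,w_i)$ with $w_i$ least. In this case the columns of $L$ owned by $i$ have weight at least $2e_i+(w_i-2e_i)=w_i$.

It follows that the labels of the designated unit columns span a space of dimension at most $k$. This space is the image of some linear map $\varphi:F^k\to F^d$. For each of the at least $Q-k$ rows $(\varphi,\ell)$ outside $I$, all designated patterns are available, and all are chosen with probability at least $k^{-2k}$. In that event $L$ misses the row. These events are independent, so (i) fails with probability at most

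$$(n+1)^k(1-k^{-2k})^{Q-k}.$$

Given two rows, there are at least $Q-2$ other rows $i$ with $\varphi_i=0$. For each of these, independently, both given rows have a 1 in column $(i,0)$ with probability at least $k^{-4}$. So (ii) fails with probability at most $m^2(1-k^{-4})^{Q-2}$.

Since $m=|F|^{dk}Q$ and $n\le km$, both bounds tend to zero as $Q\to\infty$. ‖

*Proof of Theorem 4.1.* Take $A$ as in Lemma 4.2. A cover of weight at most $k$ contains a core $K$ of some row $i$, and it also contains a column of $R_i$. Hence $\alpha x\ge k$ is valid, and the tight covers are exactly the sets

$$K\cup\{j\},\qquad K\text{ a core of a row }i,\quad j\text{ a unit column of }R_i.\tag{4.3}$$

By Lemma 4.2(ii), every row contains a unit column. Every column lies in a core, so the inequality is minimal. If row $i$ is deleted, its cores become covers of weight $k-1$. Thus every lifting has $S=M$.

Each row has at least $m-1\ge2$ ones, so $P_I(A)$ is full dimensional. Suppose that all tight covers satisfy $\gamma x=\gamma_0$. By (4.3), $\gamma$ is constant on the unit columns of each $R_i$. By Lemma 4.2(ii), the constant is the same for all rows, say $a$. By minimality every column belongs to some $R_i$, so $\gamma$ equals $a$ on all unit columns.

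A row with $\varphi_i=0$ gives a tight cover of $k$ unit columns, so $\gamma_0=ka$. If $e_i>0$, then (4.3) shows that $\gamma$ sums to $2ea$ over any $e$ of the $e+1$ heavy columns of $i$. Hence $\gamma$ equals $2a$ on each of them. Thus $(\gamma,\gamma_0)=a(\alpha,k)$, and the inequality defines a facet.

Now let $b<k-e-g$. For a subspace $W\subseteq F^d$, let $U(W)$ consist of the unit columns whose label lies in $W$, together with the heavy columns of the rows $i$ with $V_i\subseteq W$. We claim that $U(W)$ is closed. Consider a tight cover $D=K\cup\{j\}$ as in (4.3).

If $V_i\subseteq W$, then $K\subseteq U(W)$. The label of $j$ lies in $V_i$, because $j\in R_i$. So $D\subseteq U(W)$.

If $V_i\not\subseteq W$, then $\varphi_i\ne0$, so $e_i=e$ and $|K|=k-1-e$. No heavy column of $K$ lies in $U(W)$. By (4.2), at most $g-1$ of its unit columns do. Hence $|D\setminus U(W)|\ge k-e-g>b$. This proves the claim.

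Finally, take a lifting of width $b$, and let $W$ be the sum of the spaces $V_i$ over the owners of the columns in $U_0$. Then $U_0\subseteq U(W)$, and Lemma 2.1(ii) gives $U(W)=N$. Every vector of $F^d$ belongs to the label of some column $(i,k-2)$, so $W=F^d$. Therefore $d\le k|U_0|$. ‖

## 5. All the Facets with Coefficients in {0,1,…,k}

Let $b(k)$ be the least $b\ge1$ for which there is a number $s$, depending only on $k$, such that every minimal inequality $\alpha x\ge k$ of every set covering polytope has a lifting of width $b$ from a seed of size at most $s$. Define $b^*(k)$ in the same way for the inequalities with coefficients in $\{0,1,k\}$. In this notation the theorem of Balas and Ng gives $b(2)=b^*(2)=1$. Our main result treats every $k$.

***Theorem 5.1.*** *For every $k\ge2$,*

$$b^*(k)=\max\{1,\ k-1-\lfloor\sqrt{2k}+\tfrac12\rfloor\}\tag{5.1}$$

*and*

$$k-\sqrt{3k/2}-\tfrac32<b(k)<k-\sqrt{3k/2}+3.\tag{5.2}$$

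*The upper bounds are achieved with seeds of size at most $8k^6$ and $k(k-1)$, respectively. Both statements remain true if only facet-defining inequalities of full-dimensional polytopes are considered.*

*Proof.* The upper bound in (5.1) is Theorem 3.1. The lower bound needs proof only when $k-1-h_k\ge2$. Apply Theorem 4.1 with $e=0$ and $g=h_k+1$. Condition (4.1) holds because $(h_k+1)h_k/2\ge k$. As $d$ is arbitrary, $b^*(k)\ge k-1-h_k$.

For (5.2), put $\xi:=\sqrt{3k/2}$. With width $k$, every closed set contains all tight covers, so any one tight cover serves as a seed. This proves the upper bound for $k\le4$, where $\xi<3$. For $k\ge5$, the integer $h:=\max\{2,\lfloor\xi-\frac54\rfloor\}$ satisfies $2h^2+5h\le3k+5$. Theorem 3.3 then gives $b(k)\le k-h<k-\xi+\frac94$.

For the lower bound, put $h:=\lceil\xi+\frac12\rceil<\xi+\frac32$. It suffices to show that $b(k)\ge k-h$, and we may assume $k-h\ge2$. Then $k\ge6$ and $h\ge4$. Choose an integer $e$ with $|2h+1-6e|\le3$, and put $g:=h-e$. Then

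$$0<2e\le\frac{2h+4}{3}\le h\le k-2,$$

so $g\ge1$. By the identity in (3.5),

$$\sum_{w=2e}^{2e+g-1}w=f(h,e)\ge\frac{(2h+1)(h-1)}3\ge\frac{2\xi^2+\xi-1}3\ge k.$$

Theorem 4.1 gives $b(k)\ge k-e-g=k-h$.

The last assertion follows because facet-defining inequalities are minimal, and the inequalities of Theorem 4.1 define facets. ‖

The first values of $b^*(k)$ are shown in Table 1.

**Table 1**

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $b^*(k)$ | 1 | 1 | 1 | 1 | 2 | 2 | 3 | 4 | 5 | 5 | 6 |

We can now say exactly how far the purely sequential statement of [2] extends.

***Corollary 5.2.*** *Let $k\ge2$. Sequential lifting, after deletion of rows and from seeds of size bounded in terms of $k$, yields*

*(i) all minimal inequalities $\alpha x\ge k$ with coefficients in $\{0,\dots,k\}$ if and only if $k=2$;*

*(ii) all such inequalities that define facets of full-dimensional polytopes if and only if $k\le3$;*

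*(iii) all minimal inequalities $\alpha x\ge k$ with coefficients in $\{0,1,k\}$ if and only if $k\le5$.*

*Proof.* The positive statements follow from Theorems 2.3 and 3.1. Example 2.1 refutes (i) for $k=3$. Facets refuting (i) and (ii) are given by Example 2.2 for $k=4$, and by Theorem 4.1 with $e=1$, $g=2$ for $k=5$. For $k\ge6$ we have $k-1-h_k\ge2$, so Theorem 4.1 with $e=0$, $g=h_k+1$ gives facets refuting all three statements. ‖

As in [2, Theorem 4.5], the seeds and intermediate inequalities above are minimal, and we do not claim that they define facets. The bounds on seed size have not been optimized. For general coefficients, (5.2) determines $b(k)$ only up to an additive constant, and its exact value remains open.

## References

[1] E. Balas and S. M. Ng, "On the Set Covering Polytope: I. All the Facets with Coefficients in {0,1,2}." *Mathematical Programming, 43,* 1989, 57–69.

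[2] E. Balas and S. M. Ng, "On the Set Covering Polytope: II. Lifting the Facets with Coefficients in {0,1,2}." *Mathematical Programming, 45,* 1989, 1–20. Theorem numbers refer to Management Science Research Report 542, Carnegie Mellon University, revised 1988.

[3] E. Balas and E. Zemel, "Lifting and Complementing Yields All the Facets of Positive Zero-One Programming Polytopes." In R. W. Cottle, M. L. Kelmanson and B. Korte (editors), *Mathematical Programming*, Elsevier, 1984, 13–24.

[4] J. Balogh, B. Bollobás, R. Morris and O. Riordan, "Linear Algebra and Bootstrap Percolation." *Journal of Combinatorial Theory, Series A, 119,* 2012, 1328–1335.

[5] D. Bienstock and M. Zuckerberg, "Simpler Derivation of Bounded Pitch Inequalities for Set Covering, and Minimum Knapsack Sets." arXiv:1806.07435, 2018.

[6] B. Bollobás, "On Generalized Graphs." *Acta Mathematica Academiae Scientiarum Hungaricae, 16,* 1965, 447–452.

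[7] G. Cornuéjols and A. Sassano, "On the 0,1 Facets of the Set Covering Polytope." *Mathematical Programming, 43,* 1989, 45–55.

[8] F. Lamothe, C. Contardo and M. Gruson, "Tilted Inequalities and Facets of the Set Covering Polytope: A Theoretical Analysis." *Discrete Applied Mathematics*, 2024.

[9] P. Nobili and A. Sassano, "Facets and Lifting Procedures for the Set Covering Polytope." *Mathematical Programming, 45,* 1989, 111–137.

[10] M. W. Padberg, "On the Facial Structure of Set Packing Polyhedra." *Mathematical Programming, 5,* 1973, 199–215.

[11] M. Sánchez-García, M. I. Sobrón and B. Vitoriano, "On the Set Covering Polytope: Facets with Coefficients in {0,1,2,3}." *Annals of Operations Research, 81,* 1998, 343–356.

[12] A. Sassano, "On the Facial Structure of the Set Covering Polytope." *Mathematical Programming, 44,* 1989, 181–202.

[13] A. Saxena, working papers on the set covering facets with coefficients in {0,1,2,3} and their lifting. Carnegie Mellon University, about 2004 (cited from memory).

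[14] E. Zemel, "Lifting the Facets of Zero-One Polytopes." *Mathematical Programming, 15,* 1978, 268–277.
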